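\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the uninformed player in generic Dynkin games\\ with incomplete information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gr\"un's zero-sum stopping game, in which two players observe a diffusion and only one of them knows which of finitely many payoff scenarios is in force. In general both players have to randomize. We show that generically the uninformed player does not do so on the equilibrium path. Let the diffusion be smooth and uniformly elliptic and the stopping payoffs smooth and strictly separated. Then the following holds for almost every smooth running payoff, in any dimension and for any number of scenarios. Unless it is optimal for him to stop at once, the uninformed player follows, on the path of every saddle point, a pure rule: he stops when the state and his belief first reach a point where the value touches his obstacle with smooth fit in the belief. If in some scenario of positive probability the complete information value stays strictly below the informed player's obstacle before the terminal time, then this rule is the uninformed player's unique optimal strategy, and in some saddle point state and belief form a Markov process up to the time when he stops.
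\end{abstract}

\section{Introduction}

This paper is about the optimal strategy of the uninformed player in a Dynkin game with incomplete information. Two players watch a diffusion $X$ until a time $T$, and either of them may end the game earlier. The payment depends on who stops first and on a scenario $i\in\{1,\dots,I\}$, which is drawn at the start with probability $p_i$ and shown to Player~1 only. Player~2 learns about the scenario solely from the fact that his opponent has not yet stopped.

The model is due to Gr\"un \cite{G}, and its information structure comes from Aumann and Maschler \cite{AM} and Cardaliaguet and Rainer \cite{CR}. Gr\"un characterized the value $V(t,x,p)$ by a double obstacle problem with a convexity constraint. Assuming that a certain minimum over martingale measures is attained, she also described an optimal strategy of the informed player. De Angelis, Merkulov and Palczewski \cite{DMP} proved that saddle points in randomized stopping times exist and that randomization cannot be dispensed with in general. De Angelis, Palczewski and Smith \cite{DPS} characterized saddle points by martingale conditions. These results leave open what the optimal strategy of the uninformed player looks like.

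It is tempting to let him update his belief by Bayes' rule and stop when state and belief enter a fixed set. The general theory warns against this. A belief is computed from a presumed strategy of the opponent, and a best reply to that strategy may be exploited by another one. For this reason optimal strategies against a privately informed opponent are usually built on a vector of payoffs, see \cite{AM} and, for stopping games, Gensbittel and Gr\"un \cite{GG}. In our game the difficulty shows up as a war of attrition, in which each player stops at the rate that keeps the other one indifferent (Section~\ref{s:ex}). On the other hand, the uninformed player does use a hitting time in the games solved explicitly by De Angelis, Ekstr\"om and Glover \cite{DEG} and by De Angelis, Hobson and Palczewski \cite{DHP}. These are related models with two scenarios and a one-dimensional state, where the form of the solution is guessed and then verified; see also the discussion after Remark~2.7 in \cite{DEG}.

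We show that in Gr\"un's game with non-degenerate noise the second picture is the generic one, for any dimension and any number of scenarios. Take smooth data with strictly separated obstacles and add a smooth running payoff $\varphi(t,x)$, which is the same in all scenarios and may be arbitrarily small. Consider a starting point where stopping at once is not optimal for Player~2. For almost every $\varphi$, in every saddle point, and as long as Player~1 has not stopped with probability one, Player~2 stops exactly when state and belief first enter the set
\[
\Sigma=\{(t,x,p):\ V(t,x,\cdot)\text{ is tangent to his obstacle at }p\}
\]
(Theorem~\ref{t:main}). Suppose in addition that there is a scenario of positive probability in which Player~1 would strictly prefer not to stop early under complete information. Then this hitting time is the only optimal strategy of Player~2, the value is differentiable in $p$ at interior priors, and there is a Markovian saddle point (Corollary~\ref{c:main}). For a class of monotone games we obtain the same conclusions without any perturbation (Proposition~\ref{p:mono}).

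The proof excludes two kinds of randomization. Player~2 might randomize while Player~1 is indifferent too. We show that under an explicit condition of H\"ormander type the times at which both players are indifferent form a null set (Theorem~\ref{t:attr}). Nothing is known about the regularity of the stopping regions, so the argument has to work at density points of a merely measurable set. Player~2 might also randomize while Player~1 strictly prefers to wait. Then he has an infinite-dimensional family of optimal strategies in some earlier subgame, and we show that this is exceptional. For that step we combine the envelope inequalities of Milgrom and Segal \cite{MS} with a covering by Lipschitz graphs, as in the study of singular points of convex functions \cite{Z}.

Stopping games go back to Dynkin \cite{D}. With complete information and ordered payoffs they are solved by hitting times under mild assumptions, see Bensoussan and Friedman \cite{BF}, Lepeltier and Maingueneau \cite{LM} and Ekstr\"om and Peskir \cite{EP}. For nonzero-sum wars of attrition with complete information and a one-dimensional state, the effect of Brownian noise on mixed equilibria was studied by Georgiadis, Kim and Kwon \cite{GKK} and D\'ecamps, Gensbittel and Mariotti \cite{DGM}. Our result also recalls Harsanyi's purification theorem \cite{H}, although here the payoff disturbance is public and no new source of randomness is added.

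We do not claim that the optimal strategy of the informed player is unique. Without the additional assumption of Corollary~\ref{c:main} we also say nothing about what Player~2 would do after a time by which his opponent should surely have stopped.

\section{Description of the game}

\subsection{Setup and standing assumptions}

Let $B$ be the canonical $d$-dimensional Brownian motion, $d\ge1$. For a starting time $t\in[0,T)$ let $(\F_s)_{s\in[t,T]}$ be the augmented filtration generated by its increments after $t$. The state solves
\[
dX_s=b(s,X_s)\,ds+a(s,X_s)\,dB_s,\qquad X_t=x,
\]
and we write $\A=\partial_t+\frac12\operatorname{tr}(aa^*D_x^2)+b\cdot D_x$. If Player~1 stops at $\tau$ and Player~2 at $\sigma$, the payoff in scenario $i$ is
\[
\E\Big[\int_t^{\tau\wedge\sigma}\varphi(s,X_s)\,ds+f_i(\sigma,X_\sigma)1_{\sigma<\tau}+h_i(\tau,X_\tau)1_{\tau\le\sigma,\,\tau<T}+g_i(X_T)1_{\tau=\sigma=T}\Big].
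\]
Player~1 knows $i$ and minimizes. Player~2 knows only its law $p$, a point of the simplex $\Delta(I)$, and maximizes. Let $C_b^\infty$ be the space of smooth functions on $[0,T]\times\R^d$ which are bounded together with all their derivatives. Throughout we work under the following assumption.

\medskip\noindent{\bf Assumption (A)}
\begin{itemize}
\item[(i)] The entries of $a$ and $b$ are in $C_b^\infty$, and $aa^*$ is uniformly positive definite.
\item[(ii)] $f_i,h_i,\varphi\in C_b^\infty$, the $g_i$ are bounded and Lipschitz, $\inf(h_i-f_i)>0$ and $f_i(T,\cdot)\le g_i\le h_i(T,\cdot)$.
\end{itemize}

\begin{rem}
There is no running payoff in \cite{G}, but the model is the same. With $u(t,x)=\E\int_t^T\varphi(s,X_s)ds$, our payoff equals $u(t,x)$ plus the payoff of the game with data $f_i-u$, $h_i-u$, $g_i$ and no running payoff.
\end{rem}

To say what is generic, fix $\varphi_0\in C_b^\infty$ and a sequence $\psi_n\in C_b^\infty$ with $\sum_n\|\psi_n\|_{C^m}<\infty$ for every $m$, whose closed linear span contains all smooth functions with compact support. Such sequences exist, and they may be multiplied by an arbitrarily small constant.

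\begin{defi}
A statement holds \emph{for almost every $\varphi$} if, for any such $\varphi_0$ and $(\psi_n)$, it holds almost surely for $\varphi=\varphi_0+\sum_n\xi_n\psi_n$, where the $\xi_n$ are independent and uniform on $[-1,1]$.
\end{defi}

Such a statement holds on a dense subset of $C_b^\infty$; the notion is a form of prevalence \cite{HSY}. The function $\varphi$ is fixed before the game and known to both players.

\subsection{Random stopping times}

A randomized stopping time $\nu$ is a stopping time which depends in addition on a private uniform random variable. It enters the payoff only through $Z_s=\PP[\nu>s\,|\,B]$, so we work directly with this process.

\begin{defi}
A \emph{survival process} is an adapted, right-continuous, nonincreasing process $Z:[t,T)\to[0,1]$, with the convention $Z_{t-}=1$. A strategy of Player~2 is a survival process. A strategy of Player~1 is a vector $Q=(p_1P^1,\dots,p_IP^I)$, where the $P^i$ are survival processes.
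\end{defi}

A stopping time $\sigma$ corresponds to the pure strategy $1_{[t,\sigma)}$, and $Z=0$ means stopping at once. We put $|q|=\sum_i|q_i|$ for $q\in\R^I$, denote the unit vectors by $e_i$, and set
\[
\theta_Z=\inf\{s:Z_s=0\},\qquad\theta_Q=\inf\{s:Q_s=0\},
\]
where always $\inf\emptyset=T$. If Player~1 uses $Q$ and has not stopped by time $s<\theta_Q$, the belief of Player~2 is
\[
\bp_s=Q_s/|Q_s|.
\]

We use the following special case of \cite[Theorem 2.5 and Lemma 3.1]{DMP}. If the stopping payoffs are bounded and continuous, the second mover has the advantage, and the payoff for a tie lies between the two stopping payoffs, then the game has a value and both players have optimal randomized stopping times. Thus under (A) our game has a value $V(t,x,p)$ and a saddle point $(Q,Z)$. Any pair of optimal strategies is a saddle point.

\subsection{An example}\label{s:ex}

Let $I=2$, $t=0$, $p=(\frac12,\frac12)$, $\varphi=0$ and
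\[
f_1=s,\qquad f_2=-s,\qquad h_i=f_i+1,\qquad g_1=T+1,\qquad g_2=-T,
\]
where $s$ is the time variable. Consider
\[
Z_s=e^{-s},\qquad Q_s=\tfrac12\big(1-e^{s-T},\,1\big).
\]
Against $Z$, Player~1 pays $1$ in scenario 1 whenever he stops. In scenario 2 he does best not to stop and pays $e^{-T}-1$. Against $Q$, Player~2 obtains $e^{-T}/2$ whenever he stops. So $(Q,Z)$ is a saddle point and $V=e^{-T}/2$. By Remark~\ref{r:ex} below, $Z$ is the only optimal strategy of Player~2. He has to randomize although he observes a non-degenerate diffusion. In contrast, Corollary~\ref{c:main} shows that for almost every sufficiently small $\varphi$ his only optimal strategy is pure.

\section{Optimal strategy of the uninformed player}

Stopping at once guarantees Player~2 the amount $\ip p{f(t,x)}$. It is therefore optimal exactly when $V(t,x,p)=\ip p{f(t,x)}$, and we are interested in the other starting points.

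\begin{defi}
$\Sigma$ is the set of all $(t,x,p)\in[0,T)\times\R^d\times\Delta(I)$ such that $V(t,x,p)=\ip p{f(t,x)}$ and
\[
V(t,x,p')-\ip{p'}{f(t,x)}=o(|p'-p|)\qquad\text{as }p'\to p\text{ in }\Delta(I).
\]
For a strategy $Q$ of Player~1 we set $\sigma^Q=\inf\{s\in(t,\theta_Q):(s,X_s,\bp_s)\in\Sigma\}$.
\end{defi}

\begin{thm}\label{t:main}
Assume (A). For almost every $\varphi$ the following holds. Whenever $t<T$, $V(t,x,p)>\ip p{f(t,x)}$ and $(Q,Z)$ is a saddle point at $(t,x,p)$, almost surely
\[
Z_s=1_{s<\sigma^Q}\qquad\text{for all }s\in[t,\theta_Q).
\]
\end{thm}

The exceptional set depends neither on the starting point nor on the saddle point. Since the game is over by time $\theta_Q$, the theorem describes all that Player~2 does on the equilibrium path. The restriction to $[t,\theta_Q)$ disappears if for some scenario $j$
\begin{equation}\label{wait}
V(s,y,e_j)<h_j(s,y)\qquad\text{for all }s<T,\ y\in\R^d.
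\end{equation}
This is a condition on a game with complete information. It holds for instance if $\varphi+\A h_j<0$.

\begin{cor}\label{c:main}
Assume (A). For almost every $\varphi$ the following holds. Suppose that \eqref{wait} is satisfied, $p_j>0$, $t<T$ and $V(t,x,p)>\ip p{f(t,x)}$. Then:
\begin{itemize}
\item[(i)] Player~2 has exactly one optimal strategy. It is a stopping time $\sigma^*$, and $\sigma^*=\sigma^Q$ for every optimal strategy $Q$ of Player~1.
\item[(ii)] If $p$ lies in the relative interior of $\Delta(I)$, then $V(t,x,\cdot)$ is differentiable at $p$.
\item[(iii)] Player~1 has an optimal strategy for which $(X_s,\bp_s)$, killed at $\sigma^*$, is a Markov process with respect to $(\F_s)$.
\end{itemize}
\end{cor}

By the example, ``almost every'' cannot be replaced by ``every''. There is however a simple class of games for which no perturbation is needed.

\begin{prop}\label{p:mono}
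Assume (A). Suppose that $a$ and $b$ do not depend on $x_1$ and that, for every $i$, the functions $h_i-f_i$ and $g_i-f_i(T,\cdot)$ are nondecreasing in $x_1$ and $\partial_{x_1}(\varphi+\A f_i)>0$. Then the conclusions of Theorem~\ref{t:main} and Corollary~\ref{c:main} hold for this $\varphi$, and $\Sigma=\{t<T,\ V=\ip pf\}$.
\end{prop}

These results are proved in Section~\ref{s:proof}.

\section{Dynamic programming}

\subsection{Reformulation of the game}

We put
\[
l_i=\varphi+\A f_i,\qquad k_i=h_i-f_i,\qquad\gamma_i=g_i-f_i(T,\cdot),\qquad\lambda_i=l_i+\A k_i,
\]
so that $\inf k_i>0$ and $0\le\gamma_i\le k_i(T,\cdot)$. We often omit the argument $(s,X_s)$, and $C$ denotes a constant which may change from line to line. By It\^o's formula the expected payoff is $\ip p{f(t,x)}+\Gamma(Q,Z)$, where
\[
\Gamma(Q,Z)=\E\Big[\int_t^TZ_s\ip{Q_s}l\,ds+\int_{[t,T)}Z_{s-}\ip k{-dQ_s}+Z_{T-}\ip{Q_{T-}}\gamma\Big].
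\]
We allow any initial mass $Q_{t-}=q\in\R^I_+$ and denote the value of $\Gamma$ by $R(t,x,q)$. It is the positively homogeneous extension of $V-\ip pf$.

Given $Z$, define for $s<T$
\[
c^i_s=\int_t^sZ_ul_i\,du+Z_sk_i(s,X_s),\qquad c^i_T=\int_t^TZ_ul_i\,du+Z_{T-}\gamma_i(X_T),
\]
and let $Y^i(t,x,Z)=\inf_\tau\E[c^i_\tau]$. In scenario $i$, stopping at $s<T$ costs $c^i_{s-}\ge c^i_s$, and the cost $c^i_s$ is approached by stopping slightly later. Hence
\begin{equation}\label{max}
R(t,x,q)=\max_Z\ip q{Y(t,x,Z)},
\end{equation}
and the maximizers are the optimal strategies of Player~2. The vectors $Y(t,x,Z)$ are bounded, $Y(t,x,0)=0$ and $Y(t,x,Z)\le k(t,x)$. So $R$ is nonnegative, convex and Lipschitz in $q$, and
\begin{equation}\label{mon}
\tilde R(t,x,q):=R(t,x,q)-\ip q{k(t,x)}\quad\text{is nonincreasing in every }q_i.
\end{equation}
By homogeneity and convexity, $(t,x,q/|q|)\in\Sigma$ if and only if
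\begin{equation}\label{sig}
R(t,x,q+\epsilon e_i)=o(\epsilon)\quad\text{as }\epsilon\downarrow0,\quad\text{for all }i.
\end{equation}

Given $Q$, the reward of Player~2 for stopping at $s<T$, respectively at $T$, is
\[
H_s=\int_t^s\ip{Q_u}l\,du+\int_{[t,s]}\ip k{-dQ_u},\qquad H_T=H_{T-}+\ip{Q_{T-}}\gamma.
\]
Integration by parts gives, for every stopping time $\sigma$,
\begin{equation}\label{ibp}
\E[H_\sigma]=\ip q{k(t,x)}+\E\Big[\int_t^\sigma\ip{Q_s}\lambda\,ds-\ip{Q_\sigma}k1_{\sigma<T}-\ip{Q_{T-}}{k-\gamma}1_{\sigma=T}\Big].
\end{equation}

Brownian scaling identifies the survival processes for all starting times with one convex subset of $L^2([0,1]\times\Omega)$. By standard estimates for $X$, the payoff $\Gamma$ is then continuous in $t<T$ and Lipschitz in $x$, uniformly in the strategies. The same follows for $Y$ and $R$.

\begin{lem}\label{l:comp}
The set of survival processes is weakly compact in $L^2$. The map $Z\mapsto Y^i(t,x,Z)$ is weakly upper semicontinuous, and $Q\mapsto\sup_Z\Gamma(Q,Z)$ is weakly lower semicontinuous.
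\end{lem}

\begin{proof}
The set is bounded and convex, the first map is concave and the second is convex. So it suffices to consider sequences $Z^n$ which converge almost everywhere. The limit has a version $Z$ which is a survival process. By monotonicity, almost surely $\limsup Z^n_s\le Z_{s-}$ for all $s<T$ and $\limsup Z^n_{T-}\le Z_{T-}$. Since $k_i,\gamma_i\ge0$, Fatou's lemma gives
\[
\limsup Y^i(t,x,Z^n)\le\E[c^i_{\tau-}1_{\tau<T}+c^i_T1_{\tau=T}]
\]
for every $\tau$. Replace $\tau$ by $(\tau+\epsilon)\wedge T$, let $\epsilon\downarrow0$ and minimize over $\tau$. The second map is treated in the same way, using \eqref{ibp} and $k-\gamma\ge0$.
\end{proof}

In particular the sets of optimal strategies have Borel graphs. By the Jankov--von Neumann theorem we may select from them measurably and paste the selected strategies at a stopping time.

\begin{lem}\label{l:sigma}
If $R(t,x,q)=0$, $q\ne0$ and $(t,x,q/|q|)\notin\Sigma$, then Player~2 has an optimal strategy $Z\neq0$ at $(t,x,q)$.
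\end{lem}

\begin{proof}
By \eqref{sig} and convexity there are $i$ and $\kappa>0$ with $R(t,x,q+e_i/n)\ge\kappa/n$ for all $n$. Let $Z^n$ be optimal at $q+e_i/n$ and $y^n=Y(t,x,Z^n)$. Since $\ip q{y^n}\le0$, we have $y^n_i\ge\kappa$, and $\ip q{y^n}\to0$. By Lemma~\ref{l:comp} a weak limit point $Z$ is optimal at $q$ and satisfies $Y^i(t,x,Z)\ge\kappa$.
\end{proof}

\subsection{Conditions for a saddle point}

Let $M^i$ be the largest submartingale below $c^i$, and $\bar H$ the smallest supermartingale above $H$. The compensator of $M^i$ can jump only when $M^i_{s-}=c^i_{s-}$, see \cite{EK}. As $c^i$ has only downward jumps and the filtration is Brownian, $M^i$ is continuous. For $s<T$ we set
\[
Y^i_s=M^i_s-\int_t^sZ_ul_i\,du,\qquad U^i_s=c^i_s-M^i_s=Z_sk_i-Y^i_s\ge0.
\]
Then $U^i_{s-}=Z_{s-}k_i-Y^i_s\ge U^i_s$, which we take as a definition for $s=t$. The process $U^i$ measures what Player~1 gains in scenario $i$ by not stopping. The next lemma is a Markovian form of the necessary conditions in \cite{DPS}.

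\begin{lem}\label{l:saddle}
Let $(Q,Z)$ be a saddle point at $(t,x,q)$. Almost surely:
\begin{itemize}
\item[(i)] $U^i_{s-}=0$ for $dQ^i$-almost all $s$, and $R(s,X_s,Q_s)=0$ for $dZ$-almost all $s$ in $[t,T)$.
\item[(ii)] For all $s<T$ and $q'\in\R^I_+$ we have $\ip{q'}{Y_s}\le Z_sR(s,X_s,q')$, with equality for $q'=Q_s$.
\end{itemize}
Moreover:
\begin{itemize}
\item[(iii)] For a stopping time $\theta$, conditionally on $\F_\theta$ and on $\{\theta<T,\,Z_\theta>0\}$, the pair $(Q,Z/Z_\theta)$ is a saddle point at $(\theta,X_\theta,Q_\theta)$.
\item[(iv)] For every stopping time $\tau<T$,
\begin{equation}\label{super}
\tilde R(t,x,q)\ge\E\Big[\int_t^\tau\ip{Q_s}\lambda\,ds+\tilde R(\tau,X_\tau,Q_\tau)\Big].
\end{equation}
\item[(v)] If $R(t,x,q)>0$, then $Z_t=1$.
\end{itemize}
\end{lem}

\begin{proof}
Conditionally on $\F_s$, the process $M^i$ remains a submartingale below $c^i$, and $\bar H$ a supermartingale above $H$. So the continuations of $Z$ and $Q$ guarantee $\ip{q'}{Y_s}$ and $\bar H_s-H_s$ respectively, and
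\begin{equation}\label{two}
\ip{q'}{Y_s}\le Z_sR(s,X_s,q'),\qquad\bar H_s-H_s\ge R(s,X_s,Q_s)\ge0.
\end{equation}
This holds for all rational $s$, and by right-continuity for all $s<T$. Since $\bar H_t=R(t,x,q)$, optional sampling and \eqref{ibp} give (iv).

$\Gamma(Q,Z)$ is the sum over $i$ of the cost in scenario $i$ integrated against $-dQ^i$, the remaining mass being put at $T$. Replacing the cost by $M^i$ can only decrease this sum, and the result is still at least $\ip q{M_t}=R(t,x,q)=\Gamma(Q,Z)$. Hence $U^i_{s-}=0$ for $dQ^i$-almost all $s$. In the same way $H_s=\bar H_s$ for $dZ$-almost all $s$, and (i) follows from \eqref{two}.

Let $\Gamma_s$ be the $\F_s$-conditional expectation of the part of the payoff which accrues on $(s,T]$. By changing $Q$ after $s$ only, Player~1 can bring it arbitrarily close to $\ip{Q_s}{Y_s}$, and not below. As $Q$ is a best reply, $\Gamma_s=\ip{Q_s}{Y_s}$. Likewise $\Gamma_s=Z_s(\bar H_s-H_s)$. With \eqref{two} and right-continuity we get
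\[
\ip{Q_s}{Y_s}=Z_sR(s,X_s,Q_s)=Z_s(\bar H_s-H_s)\qquad\text{for all }s<T.
\]
This is (ii). It also says that both continuations guarantee the value, which is (iii). Finally, if $Z_t<1$, then $U^i_{t-}>0$ for all $i$. By (i), $Q_t=q$ and $R(t,x,q)=0$.
\end{proof}

\begin{rem}\label{r:ex}
Let $Z$ be any optimal strategy in Section~\ref{s:ex}. The measure $-dQ^1$ is deterministic, with an atom at $0$ and a positive density. So $c^1=M^1$ on $[0,T)$, and $\E[c^1_s]=1$ because $Q$ is a best reply. Thus $c^1_s=\int_0^sZ_udu+Z_s$ is a continuous martingale of finite variation, and $Z_s=e^{-s}$.
\end{rem}

\subsection{Regularity properties}

We extend the data smoothly to negative times, so that $t=0$ plays no special role.

\begin{lem}\label{l:reg}
For every $q$ and $m<\infty$ we have $R(\cdot,q)\in W^{1,2}_{m,\mathrm{loc}}$ on $\{t<T\}$, $|\A R(\cdot,q)|\le C|q|$, and almost everywhere
\begin{equation}\label{ls}
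\A R+\ip ql\le CR,\qquad\qquad\A R+\ip ql\ge0\quad\text{on }\{R>0\}.
\end{equation}
Moreover $D_xR$ is continuous in $(t,x)$ and, locally uniformly in $(t,x,q)$ with $t<T$,
\begin{equation}\label{taylor}
R(t',x',q)=R(t,x,q)+D_xR(t,x,q)(x'-x)+O\big(|x'-x|^{7/4}+|t'-t|^{7/8}\big).
\end{equation}
\end{lem}

Note that $\A R+\ip ql=\A\tilde R+\ip q\lambda$. The bounds are of Lewy--Stampacchia type. What matters below is that the error in \eqref{ls} is small where $R$ is small.

\begin{proof}
Let $(Q,Z)$ be a saddle point at $(t,x,q)$ and $t<s<T$. From $R(t,x,q)\ge\E[H_s]$ we get
\begin{equation}\label{mass}
\E|q-Q_s|\le C\big(R(t,x,q)+|q|(s-t)\big).
\end{equation}
By \eqref{super} and \eqref{mon},
\[
\E\tilde R(s,X_s,q)-\tilde R(t,x,q)\le-\E\int_t^s\ip q\lambda\,du+C(s-t)\E|q-Q_s|.
\]
On the other hand $R(t,x,q)\le\E\ip q{M_s}$, so Lemma~\ref{l:saddle}(ii) gives
\[
\E R(s,X_s,q)-R(t,x,q)\ge-\E\int_t^sZ_u\ip ql\,du.
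\]
Hence the quotients $(\E R(t+\epsilon,X_{t+\epsilon},q)-R(t,x,q))/\epsilon$ are bounded by $C|q|$. As $\epsilon\downarrow0$ their upper limit is at most $-\ip ql+CR$. Where $R>0$, their lower limit is at least $-\ip ql$ by Lemma~\ref{l:saddle}(v). They converge to $\A R$ in the sense of distributions, so Fatou's lemma gives \eqref{ls}. The rest follows from the interior $W^{1,2}_m$ estimates and the Sobolev embedding \cite{L}.
\end{proof}

\section{Absence of attrition}

For a saddle point $(Q,Z)$ we consider the times at which both players are indifferent,
\[
\D=\{s\in(t,T):\ Z_s>0,\ R(s,X_s,Q_s)=0,\ \text{and }U^i_s=0<Q^i_s\text{ for some }i\}.
\]
In the example $\D=(0,T)$. The following condition on the data rules this out.

\medskip\noindent{\bf Assumption (N)} At almost every point $(s,y)$:
\begin{itemize}
\item[(i)] if $\lambda_i/k_i=\lambda_j/k_j$, then $D_x\log k_i=D_x\log k_j$;
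\item[(ii)] for every $i$ and $p\in\Delta(I)$, some $x$-derivative of positive order of $\ip pl/k_i$ is not zero.
\end{itemize}

\begin{thm}\label{t:attr}
Under (A) and (N), for every saddle point the set $\D$ has almost surely Lebesgue measure zero.
\end{thm}

\subsection{Local analysis at a density point}

For a nonempty set $J\subset\{1,\dots,I\}$ let $\R^J_+$ be the set of nonnegative vectors supported in $J$, and $e_J=\sum_{j\in J}e_j$. We write $z$ for a point in time and space, and say that $(z,q)$ has property $(P_J)$ if
\[
R(z,q+e)=\ip e{k(z)}\qquad\text{for all }e\in\R^J_+.
\]

\begin{prop}\label{p:local}
Let $z_0=(t_0,x_0)$ with $t_0<T$, let $(z_0,q)$ have property $(P_J)$, let $Q$ be optimal at $(z_0,q)$, and let $v\in\R^J_+$. Suppose that almost surely
\begin{itemize}
\item[(a)] $Q_s=q-(s-t_0)v+o(s-t_0)$ as $s\downarrow t_0$, and $Q^j_s=q_j$ for $j\notin J$ and $s$ close to $t_0$;
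\item[(b)] the set of $s$ for which $(s,X_s,Q_s)$ has property $(P_J)$ has right density one at $t_0$.
\end{itemize}
Then:
\begin{itemize}
\item[(i)] the function $F=\ip ql+\ip vk$ satisfies $F(z_0)=0$ and $D_xF(z_0)=0$;
\item[(ii)] if $v_j>0$, then $\lambda_j/k_j=\min_{i\in J}\lambda_i/k_i$ at $z_0$.
\end{itemize}
\end{prop}

\begin{proof}
We take $z_0$ as the origin, write $z=(t,x)$ and put $\C_r=[0,r^2]\times\{|x|\le r\}$.

\medskip\noindent\emph{Step 1: A set of density one.}
If $(z,q')$ has property $(P_J)$ and $e\in\R^J_+$, then the nonnegative functions $R(\cdot,q')$ and $R(\cdot,q')+\ip ek-R(\cdot,q'+e)$ vanish at $z$. So do their gradients in $x$, and
\begin{equation}\label{contact}
R(z,q'+e)=\ip e{k(z)},\qquad D_xR(z,q'+e)=\ip e{D_xk(z)}.
\end{equation}
For $\epsilon>0$ let $S_\epsilon$ be the closed set of all $z$ with $t\ge0$ for which there is $q'\in\R^I_+$ such that
\[
(z,q')\text{ has property }(P_J),\qquad q-q'\in\R^J_+,\qquad|q'-q+tv|\le\epsilon t.
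\]
By (a), (b) and dominated convergence, $\E\int_0^{r^2}1_{(t,X_t)\notin S_\epsilon}dt=o(r^2)$. For every $\alpha>0$ and $t\in[\alpha r^2,r^2]$, the Gaussian lower bound shows that the density of $X_t$ is at least $c_\alpha r^{-d}$ on $\{|x|\le r\}$. Therefore
\begin{equation}\label{dens}
|\C_r\setminus S_\epsilon|=o(|\C_r|)\qquad\text{as }r\downarrow0,\quad\text{for every }\epsilon>0.
\end{equation}

\medskip\noindent\emph{Step 2: Proof of (i).}
For small $r$ put $\rho=r^{5/6}$, $\bar q=q+\rho^{3/2}e_J$ and
\[
u(z)=R(z,\bar q)-\ip{\bar q-q+tv}{k(z)}.
\]
By \eqref{contact} we have $u(0)=0$ and
\begin{equation}\label{onS}
|u|+|D_xu|\le C\epsilon t\qquad\text{on }S_\epsilon.
\end{equation}
By \eqref{contact} at the origin and \eqref{taylor}, $R(\cdot,\bar q)=\rho^{3/2}\ip{e_J}{k(0)}+O(\rho^{7/4})$ on $\C_\rho$. This is positive and of order $\rho^{3/2}$. So both bounds in \eqref{ls} apply, and
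\[
\A u=-F+O(\rho^{3/2})\qquad\text{on }\C_\rho.
\]
Let $w$ solve $\A w=-F$ in $\C_\rho$, with $w=u$ where $t=\rho^2$ or $|x|=\rho$. The maximum principle and the interior estimates give $|u-w|\le C\rho^{7/2}$ and $|D_x(u-w)|\le C\rho^{5/2}$ on $\C_{\rho/2}$. They hold up to $t=0$ because the equation runs backward in time. Since $w$ is bounded, its derivatives of parabolic order $n$ are $O(\rho^{-n})$ on $\C_{\rho/2}$. Let $\Pi$ be the Taylor polynomial of $w$ at the origin of parabolic degree $24$. As $r/\rho=r^{1/6}$, we obtain
\begin{equation}\label{approx}
|u-\Pi|\le Cr^{35/12},\qquad|D_x(u-\Pi)|\le Cr^{25/12}\qquad\text{on }\C_r.
\end{equation}

By Remez' inequality, the supremum over $\C_r$ of a polynomial of bounded degree is at most a constant times its supremum over any subset of at least half the measure. Since $\epsilon$ is arbitrary, \eqref{dens}, \eqref{onS} and \eqref{approx} yield
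\[
\sup_{\C_r}\big(|\Pi|+|D_x\Pi|\big)=o(r^2).
\]
By scaling and the equivalence of norms on polynomials of bounded degree, $\partial_t\Pi$, $D_x^2\Pi$, $\partial_tD_x\Pi$ and $D_x^3\Pi$ are then $o(1)$ on $\C_r$. Hence $F(0)=-\A\Pi(0)$ and $D_xF(0)=-D_x\A\Pi(0)$ tend to zero with $r$. They do not depend on $r$, which proves (i).

We also get $|u(t,x)|\le\eta(r)t+r^{5/2}$ on $\C_r$, with $\eta(r)\to0$. By \eqref{mon} this implies
\begin{equation}\label{lower}
R(z,q')\ge\ip{q'-q+tv}{k(z)}-\eta(r)t-r^{5/2}\qquad\text{for }z\in\C_r,\ \ 0\le q'\le q+r^{5/4}e_J.
\end{equation}

\medskip\noindent\emph{Step 3: Two estimates.}
First,
\begin{equation}\label{quad}
\sup_{\C_s}R(\cdot,q)\le Cs^2\qquad\text{for small }s.
\end{equation}
Indeed, $R(\cdot,q)\le C_1t$ on $S_1$. Apply the growth lemma (Lemma~\ref{l:growth}) to $R(\cdot,q)-C_1s^2$ on $\C_s$. By \eqref{dens} it gives $\sup_{\C_{s/2}}R(\cdot,q)\le\frac18\sup_{\C_s}R(\cdot,q)+Cs^2$ for small $s$, and \eqref{quad} follows by iteration. Second,
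\begin{equation}\label{L1}
\E|Q_t-q+tv|=o(t).
\end{equation}
Indeed, $\E[H_t]\le R(0,q)=0$. So by \eqref{ibp} and (i)
\[
\E\ip{q-Q_t}{k(t,X_t)}\le-t\ip q{l(0)}+o(t)=t\ip v{k(0)}+o(t).
\]
The nonnegative variables $\ip{q-Q_t}{k(t,X_t)}/t$ tend to $\ip v{k(0)}$ almost surely, and therefore in $L^1$ by Scheff\'e's lemma. Thus $(q-Q_t)/t$ is uniformly integrable, and \eqref{L1} follows from (a).

\medskip\noindent\emph{Step 4: Exchanging two scenarios.}
Suppose that (ii) fails, so that $v_j>0$ and $\lambda_i/k_i<\lambda_j/k_j$ at the origin for some $i\in J$. We let Player~1 stop earlier in scenario $j$ and later in scenario $i$. The vector
\[
\beta=v_j\Big(\frac{k_j(0)}{k_i(0)}e_i-e_j\Big)
\]
satisfies $\ip\beta{k(0)}=0$ and $\ip\beta{\lambda(0)}=-\kappa<0$. Fix $\epsilon>0$. For small $\delta$ put $r=\delta^{9/20}$ and
\[
\hat q=q+\epsilon\delta e_J,\qquad q(t)=\hat q-tv+(\delta-t)\beta\quad(0\le t\le\delta).
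\]
Every component of $q(t)$ is nonnegative and nonincreasing, and $q(t)\le q+r^{5/4}e_J$. Moreover $r^{5/2}=o(\delta)$, $\ip\beta k=O(r)$ on $\C_r$ and $\inf\ip vk>0$. So \eqref{lower} gives, for small $\delta$,
\begin{equation}\label{pos}
R\big(t,x,q(t\wedge\delta)\big)>0\qquad\text{on }\C_r.
\end{equation}

Let $\tau$ be the minimum of $\delta$ and the exit time of $X$ from $\{|x|<r\}$. Then
\[
\tilde R(0,q(0))\le\E\Big[\int_0^\tau\ip{q(t)}\lambda\,dt+\tilde R(\tau,X_\tau,q(\tau))\Big].
\]
To see this, approximate $q(\cdot)$ by a nonincreasing step function for which \eqref{pos} still holds. Use the It\^o--Krylov formula \cite{K} and \eqref{ls} between the jumps, and \eqref{mon} at the jumps.

By \eqref{mon} and $(P_J)$ we have $\tilde R(0,q(0))\ge\tilde R(0,q+e_J)=\tilde R(0,q)$. We subtract \eqref{super} and use \eqref{L1}, the inequality $Q_\delta\le\hat q$, and the fact that $\PP[\tau<\delta]$ is smaller than any power of $\delta$. This gives
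\begin{equation}\label{gain}
0\le-\frac\kappa2\delta^2+C\epsilon\delta^2+o(\delta^2)+\E\,G(\delta,X_\delta),\qquad G:=\tilde R(\cdot,q(\delta))-\tilde R(\cdot,\hat q)\ge0,
\end{equation}
where $C$ does not depend on $\epsilon$.

\medskip\noindent\emph{Step 5: The remainder is negligible.}
Take $\epsilon'\in(0,\epsilon]$ smaller than all positive components of $v$. If $z\in S_{\epsilon'}$ and $t\ge\delta$, the corresponding $q'$ satisfies $q(\delta)-q'\in\R^J_+$. Hence $G(z)=0$.

For $\sqrt\delta\le s\le r/2$ the cylinder $\C'_s=(\delta,0)+\C_s$ is contained in $\C_{2s}\subset\C_r$. On it, by \eqref{ls}, \eqref{pos} and \eqref{quad},
\[
\A G\ge\ip{\hat q-q(\delta)}\lambda-CR(\cdot,\hat q)\ge-Cs^2.
\]
Put $m(s)=s^{-4}\sup_{\C'_s}G$. Lemma~\ref{l:growth} and \eqref{dens} give
\[
m(s/2)\le\omega(\delta)\big(m(s)+1\big)\qquad\text{for }\sqrt\delta\le s\le r/2,
\]
with $\omega(\delta)\to0$. We have $m\le Cr^{-4}$ on $[r/4,r/2]$. To reach a radius $s\in[\sqrt\delta,\delta^{19/40}]$ from there takes at least $c\log(1/\delta)$ halvings, with $c>0$. So $m(s)\to0$ uniformly on this range. Consequently
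\[
\E\,G(\delta,X_\delta)\le o(1)\,\E\big(\delta+|X_\delta|^2\big)^2+C\,\PP\big[|X_\delta|>\delta^{19/40}\big]=o(\delta^2).
\]
For small $\epsilon$ this contradicts \eqref{gain}, and (ii) is proved.
\end{proof}

\subsection{Proof of Theorem \ref{t:attr}}

For $J\ne\emptyset$ let $\D_J$ be the set of $s\in\D$ with $\{i:U^i_s=0<Q^i_s\}=J$. If $s\in\D_J$ and $e\in\R^J_+$, Lemma~\ref{l:saddle}(ii) gives
\[
Z_sR(s,X_s,Q_s+e)\ge\ip{Q_s+e}{Y_s}=Z_s\ip ek.
\]
By \eqref{mon}, $(s,X_s,Q_s)$ therefore has property $(P_J)$. For $j\notin J$ either $Q^j_s=0$ or $U^j_s>0$, so $Q^j$ is constant on a right neighborhood of $s$ by Lemma~\ref{l:saddle}(i).

Almost every $s\in\D_J$ is a density point of $\D_J$ at which $Q$ is differentiable. By Fubini's theorem, for almost every fixed $s$ these two properties hold almost surely on the event $\{s\in\D_J\}\in\F_s$. The derivative $-v$ is $\F_s$-measurable, because it can be computed from the left. We condition on $\F_s$ and use Lemma~\ref{l:saddle}(iii). Proposition~\ref{p:local} then applies with $z_0=(s,X_s)$ and $q=Q_s$.

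Since $X_s$ has a density, we may assume that (N) holds at $z_0$. By Proposition~\ref{p:local}(ii) and (N)(i), the vector $D_x\log k_j(z_0)$ is the same for all $j$ with $v_j>0$. So $\ip v{D_xk}=\ip vk D_x\log k_i$ at $z_0$ for some $i$, and Proposition~\ref{p:local}(i) becomes
\[
\ip{Q_s}{D_x(l/k_i)(s,X_s)}=0.
\]
Thus, almost surely, this identity holds for almost every $s\in\D$ with some $i$.

For any smooth $\R^I$-valued function $\Phi$, the continuous quadratic variation of the semimartingale $\ip{Q_s}{\Phi(s,X_s)}$ does not charge its zero set. Since $Q$ has finite variation and $a$ is invertible, $\ip{Q_s}{D_x\Phi(s,X_s)}=0$ for almost every $s$ in that set. By induction, for almost every $s\in\D$ there is $i$ such that $\ip{Q_s}{D_x^\alpha(l/k_i)(s,X_s)}=0$ for all $|\alpha|\ge1$. As $Q_s\ne0$, (N)(ii) shows that $\D$ is a null set.\qed

\section{Generic running payoffs}

\subsection{Two exceptional sets}

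\begin{lem}\label{l:N}
Assumption (N) holds for almost every $\varphi$.
\end{lem}

\begin{proof}
We fix $(s,y)$ and conclude by Fubini's theorem. If $k_i\ne k_j$ at this point, the equality $\lambda_i/k_i=\lambda_j/k_j$ determines $\varphi(s,y)$, so it has probability zero. On $\{k_i=k_j\}$ we have $D_xk_i=D_xk_j$ almost everywhere. This gives (N)(i).

The vector $\big(\partial_{x_1}^n(\varphi/k_i)(s,y)\big)_{n=1,\dots,I}$ has a density on $\R^I$, because the corresponding vectors for the functions $\psi_1,\psi_2,\dots$ span $\R^I$. If (N)(ii) fails, it belongs to a fixed affine image of $\Delta(I)$, which is a null set.
\end{proof}

To a pair of strategies we associate the measure $\pi(Q,Z)$ on $[t,T]\times\R^d$ given by
\[
\pi(Q,Z)(\psi)=\E\int_t^T|Q_s|\,Z_s\,\psi(s,X_s)\,ds.
\]

\begin{defi}
A starting point $(t,x,q)$ is \emph{degenerate} if, for some optimal $Q$, the measures $\pi(Q,Z)$ with $Z$ optimal span an infinite-dimensional space.
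\end{defi}

\begin{prop}\label{p:gen}
For almost every $\varphi$ there is no degenerate point $(t,x,q)$ with rational $t$.
\end{prop}

\begin{proof}
Fix $t$ and put $m=d+I$. By homogeneity we may take $q=p\in\Delta(I)$. We regard $w=(\xi,x,p)$ as a parameter, describe strategies of Player~1 by $P=(P^1,\dots,P^I)$, and write $\Gamma_w(P,Z)$, $\pi_w(P,Z)$ and $R(w)$.

For each degenerate $w$ choose optimal strategies $P,Z^0,\dots,Z^m$ such that the $m$ measures $\pi_w(P,Z^j)-\pi_w(P,Z^0)$ are linearly independent. The $\psi_n$ separate finite signed measures. So there is a set $K$ of $m$ indices for which the matrix
\[
\Lambda=\big(\pi_w(P,Z^j)(\psi_n)-\pi_w(P,Z^0)(\psi_n)\big)_{1\le j\le m,\ n\in K}
\]
is invertible. Take an integer $L\ge|x|+\|\Lambda^{-1}\|$. Since $L^1$ is separable, we can divide the degenerate parameters into countably many classes, in each of which $K$ and $L$ are constant and $(P,Z^0,\dots,Z^m)$ varies by at most $\epsilon$ in $L^1$. Here $\epsilon=\epsilon(L)$ is chosen below.

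Let $w,w'$ be in the same class, and mark by primes the objects chosen for $w'$. The saddle point inequalities give, for every $j$,
\[
(\Gamma_{w'}-\Gamma_w)(P',Z^j)\le R(w')-R(w)\le(\Gamma_{w'}-\Gamma_w)(P,Z'^j).
\]
The payoff is affine in $\xi$ and uniformly Lipschitz in $(x,p)$, and $\pi_w(\cdot,\cdot)(\psi_n)$ is Lipschitz for the $L^1$ norm. Put
\[
\varrho=|x-x'|+|p-p'|+\sum_{n\notin K}|\xi_n-\xi_n'|\,\|\psi_n\|_\infty.
\]
Then for $j=0,\dots,m$
\[
\Big|R(w')-R(w)-\sum_{n\in K}(\xi'_n-\xi_n)\,\pi_w(P,Z^j)(\psi_n)\Big|\le C\epsilon|\xi'_K-\xi_K|+C\varrho.
\]
Subtracting the estimate for $j=0$ we find $|\Lambda(\xi'_K-\xi_K)|\le C\epsilon|\xi'_K-\xi_K|+C\varrho$. If $\epsilon$ is small in terms of $L$, this yields
\[
|\xi'_K-\xi_K|\le C_L\,\varrho.
\]
The inequality extends to the closure of the class, which is compact for the product topology. Fix $(\xi_n)_{n\notin K}$. The vectors $\xi_K\in\R^m$ which occur in this closure form a Lipschitz image of a subset of $\R^d\times\Delta(I)$, a space of dimension $m-1$. By Fubini's theorem, the projection of the closure on the variable $\xi$ is a null set.
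\end{proof}

\subsection{Indifference of the uninformed player alone}

For a saddle point $(Q,Z)$ we call a time $s\in(t,T)$ \emph{slack} if $U^i_{s-}>0$ for every $i$ such that $Q^i>0$ on $[t,s)$.

\begin{prop}\label{p:slack}
Suppose that there is no degenerate point with a rational time. Let $(Q,Z)$ be a saddle point, $\theta$ a stopping time, and $A\in\F_\theta$ an event on which
\begin{itemize}
\item[(a)] $\theta$ is slack, $Q_\theta\ne0$, $Z_{\theta-}>0$ and $R(\theta,X_\theta,Q_\theta)=0$;
\item[(b)] Player~2 has an optimal strategy $\hat Z\ne0$ at $(\theta,X_\theta,Q_\theta)$.
\end{itemize}
Then $\PP[A]=0$.
\end{prop}

\begin{proof}
Suppose that $\PP[A]>0$. Shrinking $A$, we find a rational $t_1>t$ and $\delta>0$ such that, on $A$, we have $t_1<\theta$ and $U^i\ge\delta$ on $[t_1,\theta)$ for all $i$ with $Q^i_{t_1}>0$. We condition on $\F_{t_1}$ and use Lemma~\ref{l:saddle}(iii). So we may assume that the game starts at $(t,x,q)$ with $t$ rational, and that
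\[
U^i_s\ge\delta\qquad\text{on }A,\text{ for }s\in[t,\theta)\text{ and }q_i>0.
\]
Then $Q_\theta=q$ on $A$ by Lemma~\ref{l:saddle}(i). We show that $(t,x,q)$ is degenerate.

Select $\hat Z$ measurably on $A$ and put $\hat Y=Y(\theta,X_\theta,\hat Z)$. For $E\in\F_\theta$ with $E\subset A$, for $\chi\in\{0,1\}$ and small $\epsilon>0$ define
\[
Z^{E,\chi}=Z+\epsilon1_E1_{[\theta,T)}\big(\chi Z_{\theta-}\hat Z-Z\big),\qquad\zeta=1_E\big(\chi Z_{\theta-}\hat Y-Y_\theta\big),\qquad N_s=\E[\zeta\,|\,\F_s].
\]
The process $Z^{E,\chi}$ is a convex combination of survival processes. The vector $\zeta$ is bounded, and $\ip q\zeta=0$ by (a), (b) and Lemma~\ref{l:saddle}(ii). We take $\epsilon$ so small that $\epsilon|\zeta|\le\delta$.

Let $q_i>0$, let $\tilde c^i$ be the cost process of $Z^{E,\chi}$, and let $\tau$ be a stopping time. On $\{\tau<\theta\}$ we have
\[
\tilde c^i_\tau=M^i_\tau+U^i_\tau\ge M^i_\tau+\epsilon N^i_\tau.
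\]
Indeed, either $U^i_\tau\ge\delta$, or $A$ has become impossible and $N_\tau=0$. On $\{\tau\ge\theta\}$ we have $\E[\tilde c^i_\tau\,|\,\F_\theta]\ge M^i_\theta+\epsilon\zeta_i$. Together,
\[
\E[\tilde c^i_\tau]\ge\E\big[M^i_{\tau\wedge\theta}+\epsilon N^i_{\tau\wedge\theta}\big]\ge M^i_t+\epsilon\E[\zeta_i].
\]
We minimize over $\tau$ and sum with the weights $q_i$. By \eqref{max}, $Z^{E,\chi}$ is optimal.

The difference $\pi(Q,Z^{E,1})-\pi(Q,Z^{E,0})$ is $\epsilon$ times the positive measure
\[
\mu_E(\psi)=\E\Big[1_EZ_{\theta-}\int_\theta^T|Q_s|\,\hat Z_s\,\psi(s,X_s)\,ds\Big].
\]
On $A$, the weight $Z_{\theta-}|Q_s|\hat Z_s$ has a positive limit as $s\downarrow\theta$. There are two cases.

If the law of $\theta$ on $A$ has infinite support, choose disjoint closed intervals $T_n$ such that the events $E_n=A\cap\{\theta\in T_n\}$ have positive probability. The supports of the $\mu_{E_n}$ begin at different times, so these measures are linearly independent.

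Otherwise the law has an atom $s_0>t$. As $X_{s_0}$ has a density, there are disjoint Borel sets $O_n$ such that the events $E_n=A\cap\{\theta=s_0,\,X_{s_0}\in O_n\}$ have positive probability. The weak limits of $\eta^{-1}\mu_{E_n}([s_0,s_0+\eta]\times\cdot\,)$ as $\eta\downarrow0$ are nonzero and mutually singular. Again the $\mu_{E_n}$ are linearly independent.

In both cases $(t,x,q)$ is degenerate, which is a contradiction.
\end{proof}

\section{Proof of the main results}\label{s:proof}

\subsection{Proof of Theorem \ref{t:main}}

Let $\varphi$ satisfy the conclusions of Lemma~\ref{l:N} and Proposition~\ref{p:gen}. Let $(Q,Z)$ be a saddle point at any starting point, with $Z\ne0$. We prove that
\begin{equation}\label{form}
Z_s=Z_t\,1_{s<\sigma^Q}\qquad\text{for all }s\in[t,\theta_Q).
\end{equation}
By Lemma~\ref{l:saddle}(v) this implies the theorem. Put $\theta^*=\theta_Z\wedge\theta_Q$.

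\medskip\noindent\emph{Step 1: Almost surely, $R(s,X_s,Q_s)>0$ at every slack time $s<\theta^*$.}
Otherwise the optional section theorem provides a stopping time $\theta$ at which this fails with positive probability. By Lemma~\ref{l:saddle}(iii), $Z/Z_\theta$ is a nonzero optimal strategy at $(\theta,X_\theta,Q_\theta)$. This contradicts Proposition~\ref{p:slack}.

\medskip\noindent\emph{Step 2: $Z$ is constant on $[t,\theta^*)$.}
Up to a continuous martingale we have $dU^i=Z\lambda_i\,ds+k_i\,dZ-dK^i$, where $K^i$ is the increasing compensator of $M^i$. Since $U^i\ge0$, the Meyer--Tanaka formula shows that $\int1_{U^i_-=0}\,dU^i$ is nondecreasing and that the martingale does not contribute to it. Therefore
\begin{equation}\label{ac}
1_{U^i_{s-}=0}\,k_i\,(-dZ_s)\le C\,ds\qquad\text{on }(t,T).
\end{equation}
By Lemma~\ref{l:saddle}(i) and Step 1, $dZ$-almost every $s\in(t,\theta^*)$ satisfies $R(s,X_s,Q_s)=0$ and is not slack. So $U^i_{s-}=0$ for some $i$ with $Q^i>0$ on $[t,s)$. By \eqref{ac}, $dZ$ is absolutely continuous on the set of these times. All but countably many of them belong to $\D$, which is a null set by Theorem~\ref{t:attr}.

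\medskip\noindent\emph{Step 3: Identification of $\theta_Z$.}
Suppose that $(s,X_s,\bp_s)\in\Sigma$ for some $s\in(t,\theta^*)$. Lemma~\ref{l:saddle}(ii) with $q'=Q_s+\epsilon e_i$ and \eqref{sig} give $Y^i_s\le0$ for all $i$. So $s$ is slack, contrary to Step 1.

On the event $\{\theta_Z<\theta_Q\}$, the process $Z$ jumps at $\theta=\theta_Z>t$ from $Z_t>0$ to $0$. Hence $R(\theta,X_\theta,Q_\theta)=0$ by Lemma~\ref{l:saddle}(i). Moreover $Y_\theta=0$, so $\theta$ is slack. By Proposition~\ref{p:slack}, Player~2 has almost surely no nonzero optimal strategy at $(\theta,X_\theta,Q_\theta)$. Lemma~\ref{l:sigma} gives $(\theta,X_\theta,\bp_\theta)\in\Sigma$, so $\sigma^Q=\theta_Z$ on this event. On its complement $\sigma^Q=T$. This proves \eqref{form}.\qed

\subsection{Proof of Corollary \ref{c:main}}

(i) Let $(Q,Z)$ be a saddle point with $Z\ne0$ at any starting point with $p_j>0$. For $s<\theta_Z$, Lemma~\ref{l:saddle}(ii) and \eqref{wait} give
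\[
U^j_{s-}\ge Z_s\big(k_j(s,X_s)-R(s,X_s,e_j)\big)>0.
\]
So $Q^j=p_j$ on $[t,\theta_Z)$, and $Z=Z_t$ there by \eqref{form}. If $\theta_Z<T$, then $U^j_{\theta_Z-}=Z_tk_j>0$, so $Q^j_{\theta_Z}=p_j$ and $\theta_Q>\theta_Z$. It follows that
\begin{equation}\label{mult}
Z=Z_t\,1_{[t,\sigma^Q)}.
\end{equation}
Any optimal $Q$ may be paired with any optimal $Z$. Hence all nonzero optimal strategies of Player~2 are multiples of one stopping time, which does not depend on $Q$. If $V>\ip pf$, the multiple is one by Lemma~\ref{l:saddle}(v).

(ii) Let $q^n\to p$, let $Z^n$ be optimal at $q^n$, and let $y$ be a limit point of the subgradients $Y(t,x,Z^n)$ of $R(t,x,\cdot)$. Then $\ip py=R(t,x,p)$. By Lemma~\ref{l:comp} there is $Z$ with $Y(t,x,Z)\ge y$. This $Z$ is optimal, so $Z=1_{[t,\sigma^*)}$. As all $p_i$ are positive, $y=Y(t,x,Z)$. A convex function whose subdifferential has a selection which is continuous at an interior point is differentiable there.

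(iii) Among the optimal strategies of Player~1 we minimize $\E\int_t^{\sigma^*}\sum_i(Q^i_u)^2du$. A minimizer $Q$ exists by Lemma~\ref{l:comp}, and it is unique on $[t,\sigma^*)$ by strict convexity. By \eqref{mult}, the same construction makes sense at every starting point with $p_j>0$ at which Player~2 has a nonzero optimal strategy.

Fix $s$ and condition on $\F_s$, on the event $\{s<\sigma^*\}$. By Lemma~\ref{l:saddle}(iii), $(s,X_s,\bp_s)$ is such a starting point, $\sigma^*$ is the associated stopping time, and $Q/|Q_s|$ is optimal there. We claim that $Q/|Q_s|$ is almost surely a minimizer for this point. Otherwise we replace it, on an event of positive probability, by a measurably selected optimal strategy with a smaller integral. The most that Player~2 can obtain from time $s$ on is still $R(s,X_s,Q_s)$. So the modified strategy is optimal at $(t,x,p)$, which contradicts the choice of $Q$.

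By uniqueness, the future of the killed process $(X,\bp)$ is therefore determined by $(s,X_s,\bp_s)$ and the increments of $B$ after $s$. This is the Markov property.\qed

\subsection{Proof of Proposition \ref{p:mono}}

Suppose that $R(t,x,q)=0$, $q\ne0$, and that $Z\ne0$ is optimal at this point. Let $\iota=(1,0,\dots,0)\in\R^d$. The diffusion started at $x+\delta\iota$ is $X+\delta\iota$. Let $Q^\delta$ be optimal at $(t,x+\delta\iota,q)$. By the monotonicity of $k$ and $\gamma$,
\[
R(t,x+\delta\iota,q)\ge\Gamma(Q^\delta,Z)+\E\int_t^TZ_s\ip{Q^\delta_s}{l(s,X_s+\delta\iota)-l(s,X_s)}\,ds,
\]
where $\Gamma$ refers to the starting point $x$, so that $\Gamma(Q^\delta,Z)\ge0$. By \eqref{mass} there is $\eta>0$ such that, for all small $\delta$, with probability at least $\frac12$ we have
\[
|Q^\delta_s|\ge|q|/2,\qquad Z_s\ge Z_t/2,\qquad|X_s-x|\le1\qquad\text{on }[t,t+\eta].
\]
Since $\partial_{x_1}l_i>0$, we get $R(t,x+\delta\iota,q)\ge c\delta$ with $c>0$. This is impossible, because $R(t,\cdot,q)$ is differentiable and has a minimum at $x$.

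So stopping at once is the only optimal strategy wherever $R=0$ and $q\ne0$. By Lemma~\ref{l:sigma}, $\Sigma=\{t<T,\ V=\ip pf\}$. By Lemma~\ref{l:saddle}(iii), in every saddle point $R(s,X_s,Q_s)>0$ for $s<\theta_Z\wedge\theta_Q$. Now Lemma~\ref{l:saddle}(i) gives \eqref{form}, which is all that was used in the proof of Corollary~\ref{c:main}.\qed

\section{Appendix: A growth lemma}

For completeness we prove the form of the Krylov--Safonov growth lemma which was used in Section 5.

\begin{lem}\label{l:growth}
Let $s\le1$, $\C=z_1+\C_s$, and let $u\in W^{1,2}_{d+1}(\C)$ be continuous. Suppose that $u\le M$ and $\A u\ge-K$ on $\C$ with $M,K\ge0$, and that $|\{u>0\}\cap\C|\le\alpha|\C|$. Then
\[
u\le C\alpha^{1/(d+1)}(M+Ks^2)\qquad\text{on }z_1+\C_{s/2}.
\]
\end{lem}

\begin{proof}
Start $X$ at a point $(t,x)\in z_1+\C_{s/2}$. Let $\tau$ be the first time at which $u\le0$ or the lateral or terminal boundary of $\C$ is reached. Krylov's estimate \cite{K} gives
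\[
\E[\tau-t]\le Cs^{d/(d+1)}\,|\{u>0\}\cap\C|^{1/(d+1)}\le C\alpha^{1/(d+1)}s^2.
\]
If $u(\tau,X_\tau)>0$, then $\tau-t\ge\frac34s^2$ or $|X_\tau-x|\ge s/2$. By Chebyshev's inequality this has probability at most $C\E[\tau-t]/s^2$. The claim follows from the It\^o--Krylov formula, which gives $u(t,x)\le\E\,u(\tau,X_\tau)+K\E[\tau-t]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} R.~J. Aumann and M.~B. Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{BF} A. Bensoussan and A. Friedman. Nonlinear variational inequalities and differential games with stopping times. \emph{J. Funct. Anal.} 16, 1974.

\bibitem{CR} P. Cardaliaguet and C. Rainer. Stochastic differential games with asymmetric information. \emph{Appl. Math. Optim.} 59, 2009.

\bibitem{DEG} T. De Angelis, E. Ekstr\"om and K. Glover. Dynkin games with incomplete and asymmetric information. \emph{Math. Oper. Res.} 47, 2022. arXiv:1810.07674.

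\bibitem{DHP} T. De Angelis, D. Hobson and J. Palczewski. Perfect Bayesian equilibrium in a zero-sum stopping game with asymmetric foresight. arXiv:2611.37163, 2026.

\bibitem{DMP} T. De Angelis, N. Merkulov and J. Palczewski. On the value of non-Markovian Dynkin games with partial and asymmetric information. \emph{Ann. Appl. Probab.} 32, 2022. arXiv:2007.10643.

\bibitem{DPS} T. De Angelis, J. Palczewski and J. Smith. Martingale theory for Dynkin games with asymmetric information. arXiv:2510.15616, 2025.

\bibitem{DGM} J.-P. D\'ecamps, F. Gensbittel and T. Mariotti. Mixed-strategy equilibria in the war of attrition under uncertainty. arXiv:2210.08848, 2022.

\bibitem{D} E.~B. Dynkin. Game variant of a problem on optimal stopping. \emph{Soviet Math. Dokl.} 10, 1969.

\bibitem{EP} E. Ekstr\"om and G. Peskir. Optimal stopping games for Markov processes. \emph{SIAM J. Control Optim.} 47, 2008.

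\bibitem{EK} N. El Karoui. Les aspects probabilistes du contr\^ole stochastique. In \emph{Lecture Notes in Math.} 876. Springer, 1981.

\bibitem{GG} F. Gensbittel and C. Gr\"un. Zero-sum stopping games with asymmetric information. \emph{Math. Oper. Res.} 44, 2019.

\bibitem{GKK} G. Georgiadis, Y. Kim and H.~D. Kwon. The absence of attrition in a war of attrition under complete information. \emph{Games Econom. Behav.} 131, 2022.

\bibitem{G} C. Gr\"un. On Dynkin games with incomplete information. \emph{SIAM J. Control Optim.} 51, 2013. arXiv:1207.2320.

\bibitem{H} J.~C. Harsanyi. Games with randomly disturbed payoffs: a new rationale for mixed-strategy equilibrium points. \emph{Internat. J. Game Theory} 2, 1973.

\bibitem{HSY} B.~R. Hunt, T. Sauer and J.~A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27, 1992.

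\bibitem{K} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{LM} J.-P. Lepeltier and M.~A. Maingueneau. Le jeu de Dynkin en th\'eorie g\'en\'erale sans l'hypoth\`ese de Mokobodski. \emph{Stochastics} 13, 1984.

\bibitem{L} G.~M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{MS} P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70, 2002.

\bibitem{Z} L. Zaj\'\i\v{c}ek. On the differentiation of convex functions in finite and infinite dimensional spaces. \emph{Czechoslovak Math. J.} 29, 1979.

\end{thebibliography}

\end{document}
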